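\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\real}{\mathbb{R}}
\newcommand{\compl}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zc}{Z_{\mathrm c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rl}{r_{\mathrm{lmi}}}
\newcommand{\rc}{r_{\mathrm{com}}}
\newcommand{\rs}{r_{\mathrm{stat}}}
\newcommand{\rd}{r_{\mathrm{dyn}}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
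\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\bf The price of a common Lyapunov matrix\\ in learning controllers through LMI regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full-rank input-state data, with an energy bound on the noise, confine an unknown linear system to a matrix ellipsoid. A known linear matrix inequality (LMI) yields a gain that places the closed-loop eigenvalues in a given LMI region for the whole ellipsoid. This condition is sufficient, and we determine how far it is from being necessary. Let the region be bounded, let $\omega$ be its smallest interior angle ($\omega=\pi$ if it has no corner), and let $n$ be the state dimension. If some linear time-invariant controller of any order places the eigenvalues for the ellipsoid, complex matrices included, then the LMI is feasible for the ellipsoid shrunk by a factor $Cn^{1-\omega/\pi}$. The constant $C$ depends only on the matrices describing the region. If there is a corner, then on suitable data every design with a common Lyapunov matrix loses a factor of this order. Among bounded regions, the worst-case loss is therefore bounded in $n$ exactly when there is no corner, and we show that it is absent only for disks. The same order holds for damping cones. For controllers that handle only the real matrices in the ellipsoid, but do so in a slightly smaller region, we obtain a dimension-free converse.
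\end{abstract}

\section{Introduction}

Data corrupted by bounded noise leave a set of possible models, and a controller learned from them has to work for each. For stabilization with a common quadratic Lyapunov function, this problem has an exact convex solution \cite{vW}. Specifications on the transient, such as decay rate and damping, are usually imposed by confining the closed-loop eigenvalues to an LMI region \cite{CG}. Bisoffi, De Persis and Tesi \cite{BDT} carried this method over to noisy data, see also \cite{MH}. They gave an LMI that is sufficient for every region. For intersections of disks and vertical halfplanes, they also characterized the existence of a gain with a common Lyapunov matrix. They then ranked their conditions numerically by the largest noise that each tolerates.

Such a ranking raises the question of how much uncertainty the \emph{best} controller tolerates. For a known model, nothing is lost by using one Lyapunov matrix for the whole region \cite{CG}. Under norm-bounded uncertainty and for a single halfplane or disk, a common Lyapunov matrix exists exactly when the eigenvalues stay in the region under all complex perturbations \cite{KPZ,PD}. This rests on the Kalman--Yakubovich--Popov (KYP) lemma, whose standard exact forms concern lines and circles \cite{IH}. For other regions, Chilali, Gahinet and Apkarian \cite{CGA} gave a sufficient condition of bounded-real type, and we know of no converse to it or to the condition of \cite{BDT}. It is well known that robust gains may lack a common certificate under real parametric uncertainty, see \cite{Lee} for a recent example. The loss studied here is caused by the shape of the region and occurs already for one full complex block.

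Our contribution is the exact order of this loss for every bounded LMI region, measured by the radius of the tolerated ellipsoid. Let $\omega$ be the smallest interior angle of the region. The LMI of \cite{BDT} is within a factor $O(n^{1-\omega/\pi})$ of every linear time-invariant controller that is robust for the complex ellipsoid, whatever its order (Theorem~\ref{thm:upper}). If $\omega<\pi$, no method with a common Lyapunov matrix has a better worst-case order, even if it certifies only real matrices and competes only with static gains (Theorem~\ref{thm:lower}). Some loss occurs for every bounded region other than a disk (Theorem~\ref{thm:disk}). For the region in the continuous-time example of \cite{BDT}, the worst-case factor has order $\sqrt n$.

The proof starts from a separation argument, as in Rantzer's proof of the KYP lemma \cite{Ran}, and turns an infeasibility certificate into a matrix on which closed-loop transfer functions can be evaluated. To bound this evaluation we borrow three ideas: the splitting of a Cauchy integral into a positive part and a regular part \cite{DD,CGr}, McIntosh's reduction of a functional calculus to quadratic estimates \cite{Mc86}, and complex interpolation. The growth of an unbounded sectorial calculus with the number of scales is studied in \cite{Sch}. Geometrically spaced eigenvalues, as in our lower bound, go back to \cite{Mc72} and are used with alternating signs for sectors in \cite{PT}.

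\medskip
\noindent\textbf{\itshape Structure:} Section~\ref{sec:review} collects known facts and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:upper} gives the converse, and Section~\ref{sec:lower} shows that it is sharp. Section~\ref{sec:alt} treats real uncertainty and cones. The main analytic estimate is proved in the appendix.

\medskip
\noindent\textbf{\itshape Notation:} $M^*$ is the conjugate transpose, $\He M:=M+M^*$, and $\|\cdot\|$, $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms. The vector of ones is $\one$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the matrices $(\alpha,\beta)$ of the region, and $a\asymp b$ if $a\lesssim b\lesssim a$. For a matrix function $F$, we set $\|F\|_\cS:=\sup_{z\notin\cS}\|F(z)\|$.

\section{Review on LMI regions and data-driven design}
\label{sec:review}

An LMI region is a set
\begin{equation}\label{eq:S}
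\cS=\{z\in\compl:\alpha+z\beta+\bar z\beta^\top\prec0\},\qquad \alpha=\alpha^\top,\ \beta\in\real^{s\times s},
\end{equation}
which we assume nonempty. It is open, convex and symmetric about the real axis. Intersections are described by block-diagonal $(\alpha,\beta)$. A matrix is $\cS$-stable if its eigenvalues lie in $\cS$. Put $M_\cS(A,P):=\alpha\otimes P+\He(\beta\otimes AP)$.

\begin{fact}[{\cite[Thm.~2.2]{CG}}]\label{fact:CG}
A real matrix $A$ is $\cS$-stable if and only if $M_\cS(A,P)\prec0$ for some real $P\succ0$.
\end{fact}

Also for complex $A$, congruence with $I_s\otimes x$ shows that $P\succ0$ and $M_\cS(A,P)\prec0$ imply
\begin{equation}\label{eq:nr}
x^*APx\,/\,x^*Px\in\cS\qquad\forall x\ne0 .
\end{equation}
Taking for $x$ a left eigenvector gives $\cS$-stability.

Consider $x^\circ=A_\star x+B_\star u+d$ with $x\in\real^n$ and $u\in\real^m$, where $x^\circ$ is $\dot x$ or $x^+$. By \emph{data} we mean real matrices $(X_0,U_0,X_1,\Delta)$ such that $X_1=A_\star X_0+B_\star U_0+D_0$ for some unknown $A_\star$, $B_\star$, $D_0$ with $D_0D_0^\top\preceq\Delta\Delta^\top$. The columns are samples and need not come from one trajectory. We assume the following throughout.

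\begin{assumption}\label{ass:rank}
$W_0:=\smat{X_0\\U_0}$ has full row rank.
\end{assumption}

Let $\bA:=W_0W_0^\top\succ0$, $\Zc:=\bA^{-1}W_0X_1^\top$ and $\bQ:=\Delta\Delta^\top-X_1X_1^\top+\Zc^\top\bA\Zc\succeq0$. For $\mathbb F\in\{\real,\compl\}$ and $r\ge0$, define
\[
\cC_{\mathbb F}(r):=\big\{[A\ \ B]=\Zc^\top+\bQ^{1/2}\Upsilon\bA^{-1/2}:\ \Upsilon\in\mathbb F^{n\times(n+m)},\ \|\Upsilon\|\le r\big\}.
\]
The systems consistent with the data form $\cC_\real(1)$ \cite[\S III.B]{BDT}. Every triple $(\Zc,\bA\succ0,\bQ\succeq0)$ arises from data: take $W_0=\bA^{1/2}$, $X_1=\Zc^\top W_0$ and $\Delta=\bQ^{1/2}$.

\begin{fact}[{\cite[Thm.~1, Cor.~1]{BDT}}]\label{fact:BDT}
If real matrices $P=P^\top$ and $Y$ satisfy
\begin{equation}\label{eq:lmi}
P\succ0,\qquad
\begin{bmatrix}
r^2\beta\beta^\top\otimes\bQ+\alpha\otimes P+\He\big(\beta\otimes\Zc^\top\smat{P\\Y}\big)&I_s\otimes\smat{P\\Y}^\top\\
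I_s\otimes\smat{P\\Y}&-I_s\otimes\bA
\end{bmatrix}\prec0,
\end{equation}
then $K=YP^{-1}$ gives $M_\cS(A+BK,P)\prec0$ for all $[A\ B]\in\cC_\compl(r)$.
\end{fact}

The statement in \cite{BDT} is for $\cC_\real(1)$. The present form follows from a Schur complement and from $\He(E(I_s\otimes\Upsilon)F)\preceq r^2EE^*+F^*F$, with $E=\beta\otimes\bQ^{1/2}$ and $F=I_s\otimes\bA^{-1/2}\smat{P\\Y}$.

A \emph{controller} is a real system $\xi^\circ=A_K\xi+B_Kx$, $u=C_K\xi+D_Kx$ of any finite order. Let $\Phi$ be the closed-loop transfer matrix from $d$ to $(x,u)$ for the central plant $[A\ B]=\Zc^\top$. It is strictly proper, and
\begin{equation}\label{eq:Phi}
\big(z[I\ \ 0]-\Zc^\top\big)\Phi(z)=I .
\end{equation}
Set $G:=\bA^{-1/2}\Phi\bQ^{1/2}$. The closed-loop characteristic polynomial for the plant given by $\Upsilon$ is the central one times $\det(I-\Upsilon G(z))$. This gives the formula for the complex stability radius.

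\begin{fact}[{\cite[Ch.~5]{HP}}]\label{fact:radius}
A controller makes the closed loop $\cS$-stable for all plants in $\cC_\compl(r)$ if and only if it does so for the central plant and $r\|G\|_\cS<1$.
\end{fact}

\section{Tolerated uncertainty in LMI regions}
\label{sec:problem}

\subsection{Problem formulation}

\begin{definition}
Each margin below is the supremum of the $r\ge0$ with the stated property, and is $0$ if there is no such $r$.
\begin{itemize}
\item $\rl$: the LMI \eqref{eq:lmi} is feasible.
\item $\rc$: there are real $K$ and $P\succ0$ with $M_\cS(A+BK,P)\prec0$ on $\cC_\real(r)$.
\item $\rs$: some real gain $K$ makes $A+BK$ $\cS$-stable on $\cC_\compl(r)$.
\item $\rd$: some controller makes the closed loop $\cS$-stable on $\cC_\compl(r)$.
\end{itemize}
\end{definition}

By Fact~\ref{fact:BDT}, $\rl\le\rc$ and $\rl\le\rs\le\rd$. The margin $\rc$ corresponds to the design problem posed in \cite{BDT}. It bounds what any method with a common Lyapunov matrix can achieve, whichever multipliers it uses. Our objective is to compare $\rl$ and $\rc$ with $\rs$ and $\rd$, which involve no Lyapunov matrix. At fixed $\Zc$ and $\bQ$, losing a factor $\gamma$ in the margin amounts to needing $\gamma^2$ times the excitation energy $\bA$.

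\subsection{The boundary of an LMI region}

Fix a real $z_0\in\cS$. Replacing $A$, $A_K$, $\alpha$ by $A-z_0I$, $A_K-z_0I$, $\alpha+z_0\He\beta$ changes none of the margins, so in the proofs we take $z_0=0$. Then $\alpha\prec0$.

\begin{lemma}\label{lem:arcs}
The boundary of a bounded LMI region consists of finitely many regular arcs, each real-analytic up to and including its endpoints.
\end{lemma}
\begin{proof}
The boundary is the curve $\sigma\mapsto e^{\ii\sigma}/\lambda(\sigma)$, where $\lambda(\sigma)>0$ is the largest eigenvalue of $(-\alpha)^{-1/2}\He(e^{\ii\sigma}\beta)(-\alpha)^{-1/2}$. The eigenvalues of a real-analytic Hermitian family in one variable can be labelled so that each is real-analytic \cite[Thm.~II.6.1]{Kato}. Two distinct branches meet finitely often on $[0,2\pi]$.
\end{proof}

Let $V$ be the set of endpoints of these arcs, with at least two points. Let $\omega_v\in(0,\pi]$ be the interior angle at $v\in V$, and define
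\[
\omega:=\min_{v\in V}\omega_v,\qquad \nu:=1-\omega/\pi\in[0,1).
\]

At a boundary point $v$ we use the coordinate $y:=(z-v)/e_v$, where $e_v$ is the unit inward bisector. In this coordinate $\cS\subseteq\{|\arg y|<\omega_v/2\}$. Fix $t_0>0$ such that $y=2t_0$ lies in $\cS$, and for $k\ge0$ put
\[
t_k:=2^{-k}t_0,\quad \varphi_k:=\frac{t_k}{t_k-y},\quad
\psi_k:=\varphi_k-\varphi_{k+1}=-\frac{y}{t_k}\varphi_k\varphi_{k+1},\quad
m_k:=\min\Big\{\frac{|y|}{t_k},\frac{t_k}{|y|}\Big\}.
\]
By convexity, the point $y=t_k$ has distance $\gtrsim t_k$ from $\partial\cS$. Hence, outside $\cS$,
\begin{equation}\label{eq:psi}
|\varphi_k|\lesssim\min\{1,t_k/|y|\},\qquad |\psi_k|\lesssim m_k,\qquad \textstyle\sum_k m_k\le4 .
\end{equation}

\section{Necessary condition for bounded LMI regions}
\label{sec:upper}

The next result shows that the sufficient condition \eqref{eq:lmi} is also necessary up to a rescaling of the ellipsoid.

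\begin{theorem}\label{thm:upper}
Let $\cS$ be a bounded LMI region with smallest interior angle $\omega$. There is a constant $C$, depending only on $(\alpha,\beta)$, such that for all $n$, $m$ and all data satisfying Assumption~\ref{ass:rank},
\[
\rl\ \le\ \rs\ \le\ \rd\ \le\ C\,n^{1-\omega/\pi}\,\rl .
\]
\end{theorem}

In particular, for a region without corners, such as an ellipse, the static gain from \eqref{eq:lmi} is within a constant factor of the best controller of any order, in every dimension.

We first describe the matrices that certify infeasibility. Let $L(z):=-\alpha-\He(z\beta^\top)$, which is minus the transpose of the matrix in \eqref{eq:S}. Since $L(\tau\zeta)\succeq(1-\tau)L(0)$ for $\zeta\in\partial\cS$ and $\tau\in[0,1]$, the smallest eigenvalue of $L(z)$ is $\gtrsim\dist(z,\partial\cS)$ on $\cS$.

\begin{definition}
A \emph{test matrix of order $N$} is a matrix $T=b\,\Omega^{-1}\in\compl^{sN\times sN}$, where $b:=\beta^\top\otimes I_N$ and $\He\Omega\succ-\alpha\otimes I_N$.
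\end{definition}

For a test matrix, $\He(\Omega-zb)\succ L(z)\otimes I_N$. So $R(z):=(\Omega-zb)^{-1}$ is analytic near $\overline\cS$, and on $\overline\cS$
\begin{equation}\label{eq:R}
\He R(z)\succ0,\qquad \|R(z)\|\lesssim1/\dist(z,\partial\cS),\qquad (I-zT)^{-1}=I+zbR(z).
\end{equation}
Let $\cR$ be the set of proper rational matrices with all poles in $\cS$. For $F\in\cR$, let $F[T]$ be the block matrix obtained by substituting $T$ for $1/z$ in each entry. The map $F\mapsto F[T]$ preserves sums and products, and
\begin{equation}\label{eq:pole}
(z-p)^{-1}[T]=T(I-pT)^{-1}=bR(p),\qquad p\in\cS .
\end{equation}
For $\kappa\in(0,\frac12]$, let $\cS_\kappa:=z_0+(1-\kappa)(\cS-z_0)$. The next estimate is proved in the appendix. Its constants depend neither on the size nor on the degree of $F$.

\begin{proposition}\label{prop:calc}
Let $\cS$ be bounded, $T$ a test matrix of order $N$, and $F\in\cR$ strictly proper. Then
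\begin{itemize}
\item[(a)] $\|F[T]\|\lesssim N^\nu\|F\|_\cS$;
\item[(b)] if the poles of $F$ lie in $\cS_\kappa$, then $\|F[T]\|\lesssim(\log(2/\kappa))^\nu\|F\|_{\cS_\kappa}$.
\end{itemize}
\end{proposition}

By \eqref{eq:R}, $(I-pT)^{-1}$ is bounded uniformly over test matrices for each $p\in\cS$. Hence $F[T]$ and Proposition~\ref{prop:calc} extend by continuity to limits of test matrices of order $N$.

\begin{lemma}\label{lem:dual}
If \eqref{eq:lmi} is infeasible for some $r>0$, there is a limit $T$ of test matrices of order $N\le sn$ with the following property. Every controller that makes the central closed loop $\cS$-stable satisfies $r\|G^\top[T]\|\ge1$.
\end{lemma}
\begin{proof}
Let $\mathcal L(P,Y)$ be the block matrix in \eqref{eq:lmi}. By separation, there are real $\Xi\succeq0$ and $\Xi'\succeq0$, not both zero, with
\[
\tr(\Xi\mathcal L(P,Y))-\tr(\Xi'P)\ge0\qquad\forall P=P^\top,\ Y.
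\]
So the part linear in $(P,Y)$ vanishes and the constant part is nonnegative. Partition $\Xi$ as $\mathcal L$. If $\Xi_{11}=0$, the constant part forces $\Xi_{22}=0$, whence $\Xi=0$ and $\Xi'=0$. Thus $\Xi_{11}\ne0$. Replacing $\Xi_{22}$ by $\Xi_{21}\Xi_{11}^\dagger\Xi_{12}$, with $\dagger$ the pseudoinverse, leaves the linear part unchanged and does not decrease the constant part. We may therefore assume $N:=\operatorname{rank}\Xi\le sn$.

Write $\Xi=\sum_{l=1}^N\xi_l\xi_l^\top$ with $\xi_l=(x_{1l},\dots,x_{sl},w_{1l},\dots,w_{sl})$, $x_{il}\in\real^n$ and $w_{il}\in\real^{n+m}$. Let $X\neq0$ and $W$ be the matrices with rows $x_{il}^\top$ and $w_{il}^\top$, ordered lexicographically. Put $H=[H_1\ H_2]:=bX\Zc^\top+W$, where $H_1$ has $n$ columns, and $a:=(-\alpha)^{1/2}\otimes I_N$. The coefficients of $P$ and $Y$ and the constant part give
\begin{equation}\label{eq:dual}
X^\top a^2X\preceq\He(X^\top H_1),\qquad X^\top H_2=0,\qquad
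\|W\bA^{1/2}\|_{\rm F}\le r\|bX\bQ^{1/2}\|_{\rm F}.
\end{equation}
With $\hat X:=[X\ \ 0]$, the first two relations yield
\[
(a\hat X-a^{-1}H)^\top(a\hat X-a^{-1}H)\preceq(a^{-1}H)^\top(a^{-1}H).
\]
Hence $a\hat X=(I+U)a^{-1}H$ for some $U$ with $\|U\|\le1$. Define $T:=ba^{-1}(I+U)a^{-1}$. For $0\le\tau<1$ we have $\He\big((I+\tau U)^{-1}\big)\succ I$. So $\Omega=a(I+\tau U)^{-1}a$ defines a test matrix, which tends to $T$ as $\tau\to1$.

We have obtained $[bX\ \ 0]=T(bX\Zc^\top+W)$, that is,
\[
\big(\smat{I\\0}-z^{-1}\Zc\big)[T]\,\vect(bX)=(z^{-1}I)[T]\,\vect W .
\]
For a controller as in the statement, $z\Phi^\top\in\cR$. Multiply on the left by $(z\Phi^\top)[T]$ and use \eqref{eq:Phi} to get $\vect(bX)=\Phi^\top[T]\vect W$. In particular $W\ne0$, since otherwise $bX$, $H$ and $X$ would vanish. Moreover,
\[
\vect(bX\bQ^{1/2})=G^\top[T]\vect(W\bA^{1/2}),
\]
and the last relation in \eqref{eq:dual} gives the claim.
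\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Only the last inequality remains. Let $r>\rl$, and let a controller work on $\cC_\compl(r')$ with $r'>0$. By Lemma~\ref{lem:dual}, Proposition~\ref{prop:calc}(a) and Fact~\ref{fact:radius},
\[
1\le r\|G^\top[T]\|\lesssim r\,n^\nu\|G\|_\cS\le n^\nu r/r' .
\]
Let $r\to\rl$ and $r'\to\rd$.
\end{proof}

\section{Conservatism of a common Lyapunov matrix}
\label{sec:lower}

We build examples from a scalar complex uncertainty. Let $\hat A\in\compl^{q\times q}$ be $\cS$-stable, let $l,h\in\compl^q$, and put
\[
\hat A_\delta:=\hat A+\delta\,lh^\top,\qquad g(z):=h^\top(zI-\hat A)^{-1}l\not\equiv0 .
\]
Let $\hat r$ be the supremum of the $r$ for which a single Hermitian $P\succ0$ satisfies \eqref{eq:nr} with $A=\hat A_\delta$ for all complex $|\delta|\le r$.

\begin{lemma}\label{lem:real}
For all $n\ge2q$, $m\ge1$ and $\varepsilon>0$, there are data with $0<\rl\le\rc\le\hat r$ and $\rs\ge(1-\varepsilon)/\|g\|_\cS$.
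\end{lemma}
\begin{proof}
Write $\langle M\rangle:=\smat{\re M&-\im M\\ \im M&\re M}$, which is unitarily equivalent to $\diag(M,\bar M)$. By appending zero rows and columns, extend $\langle\hat A\rangle$ to $\Zc^\top\in\real^{n\times(n+m)}$, $\langle l\rangle$ to $E\in\real^{n\times2}$, and $\langle h^\top\rangle$ to $F\in\real^{2\times(n+m)}$. Take $\bQ=EE^\top+\eta I$ and $\bA^{-1}=F^\top F+\eta I$ with $\eta>0$.

Then $\cC_\real(r)$ contains $[A\ B]=\Zc^\top+E\langle\delta\rangle F$ for $|\delta|\le r$. With $J:=[I_q\ \ \ii I_q\ \ 0]$, we have $J(A+BK)=\hat A_\delta J$ for every $K$. So if $P$ satisfies \eqref{eq:nr} for these closed loops, then $JPJ^*$ does so for the $\hat A_\delta$. This proves $\rc\le\hat r$.

For $K=0$ the central closed loop is $\cS$-stable. By Fact~\ref{fact:CG}, a small multiple of its Lyapunov matrix and $Y=0$ solve \eqref{eq:lmi} for small $r$, so $\rl>0$. By the symmetry of $\cS$, $\|G\|_\cS\to\|g\|_\cS$ as $\eta\to0$. Fact~\ref{fact:radius} then gives the bound on $\rs$.
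\end{proof}

\subsection{Regions with a corner}

\begin{theorem}\label{thm:lower}
Let $\cS$ be an LMI region, bounded or not, with a corner of interior angle $\omega<\pi$. There is $c>0$, depending only on $(\alpha,\beta)$, such that for all $n\ge2$ and $m\ge1$ some data satisfying Assumption~\ref{ass:rank} have
\[
\rs\ \ge\ c\,n^{1-\omega/\pi}\,\rc\qquad\text{and}\qquad 0<\rl\le\rc<\infty .
\]
\end{theorem}

Let $v$ be the corner and $\Lambda:=\diag(t_1,\dots,t_q)$. The angle enters through the next lemma.

\begin{lemma}\label{lem:sector}
Let $P\succ0$ be Hermitian and $H:=\Lambda^{1/2}P\Lambda^{-1/2}$. If $x^*Hx$ lies in the open sector $\{|\arg y|<\omega/2\}$ for all $x\ne0$, then $|x^*Hx|\lesssim q^{\omega/\pi}\sum_kP_{kk}|x_k|^2$.
\end{lemma}
\begin{proof}
Fix $x\ne0$. Put $a:=\frac12\log2$, $p_0:=\sum_kP_{kk}|x_k|^2$ and
\[
p(\zeta):=\sum_{j,k}\bar x_jP_{jk}x_k\,e^{(k-j)\zeta}.
\]
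For real $\sigma$, $p(a+\ii\sigma)$ is the quadratic form of $H$ at $(x_ke^{\ii k\sigma})_k$, and $p(-a+\ii\sigma)$ is its conjugate. By periodicity and the maximum principle, $p$ maps the strip $|\re\zeta|\le a$ into the sector. Thus $p^{\pi/\omega}$ has positive real part there.

On the imaginary axis $p$ is real with mean $p_0$. So for each $\zeta$ with $\re\zeta=a(1-1/q)$, there is an imaginary $\zeta_0$ with $p(\zeta_0)=p_0$ and $|\im(\zeta-\zeta_0)|\le\pi$. The map $w=\tan(\pi(\zeta-\zeta_0)/(4a))$ takes the strip conformally onto the unit disk, and $1-|w|\gtrsim1/q$ at our point. By the Schwarz lemma,
\[
|p(\zeta)|^{\pi/\omega}\le\frac{1+|w|}{1-|w|}\,p_0^{\pi/\omega}\lesssim q\,p_0^{\pi/\omega}.
\]
The maximum principle for $e^{-q\zeta}p(\zeta)$ on $\re\zeta\ge a(1-1/q)$ now gives $|x^*Hx|=|p(a)|\lesssim q^{\omega/\pi}p_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
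Let $q:=\lfloor n/2\rfloor$, $\chi:=((-1)^k)_{k=1}^q$, and
\[
\hat A:=vI+e_v\Lambda,\qquad l:=e_v\Lambda^{1/2}\chi,\qquad h:=\Lambda^{1/2}\one .
\]
Then $g=\varphi_1-\varphi_2+\dots\pm\varphi_q$. Pairing consecutive terms and using \eqref{eq:psi} gives $\|g\|_\cS\lesssim1$. By Lemma~\ref{lem:real}, it suffices to prove $\hat r\lesssim q^{\omega/\pi-1}$.

Let $P$ satisfy \eqref{eq:nr} for all $\hat A_\delta$ with $|\delta|\le r$, and define $H$ as in Lemma~\ref{lem:sector}. Congruence with $\Lambda^{-1/2}$ shows that $x^*(I+\delta\chi\one^\top)Hx$ lies in the sector for $x\neq0$ and $|\delta|\le r$. Taking $\delta=0$, we see that Lemma~\ref{lem:sector} applies to $H$, and also to $H^{-1}=\Lambda^{1/2}P^{-1}\Lambda^{-1/2}$. Taking the worst $\delta$, we get $r|x^*\chi|\,|\one^\top Hx|\le\re x^*Hx$.

The norm of a sesquilinear form is at most twice its numerical radius. Apply this in the inner product given by $\frac12\He H$, at the vectors $x'$ and $H^{-1}x''$:
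\[
r\,|\chi^\top x'|\,|\one^\top x''|\le2\,(\re x'^*Hx')^{1/2}\,(\re x''^*H^{-1}x'')^{1/2}.
\]
Choose $x'_k=\chi_k/P_{kk}$ and $x''_k=1/(P^{-1})_{kk}$. Lemma~\ref{lem:sector} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sum}
r\sum_k\big(P_{kk}(P^{-1})_{kk}\big)^{-1/2}
\le r\Big(\sum_k\frac1{P_{kk}}\Big)^{1/2}\Big(\sum_k\frac1{(P^{-1})_{kk}}\Big)^{1/2}\lesssim q^{\omega/\pi}.
\end{equation}
Now $(P_{kk}(P^{-1})_{kk})^{1/2}$ is the norm of the $k$th spectral projection of $\tilde\Lambda:=P^{-1/2}\Lambda P^{1/2}$. This projection equals $B_k(\tilde\Lambda)/B_k(t_k)$, where $B_k(y):=\prod_{j\ne k}\frac{y-t_j}{y+t_j}$. Since $\He\tilde\Lambda\succ0$, each factor of $B_k(\tilde\Lambda)$ is a contraction. Also
\[
|B_k(t_k)|\ge\prod_{j\ge1}\Big(\frac{1-2^{-j}}{1+2^{-j}}\Big)^2>0 .
\]
So the left side of \eqref{eq:sum} is $\gtrsim rq$, as required.
\end{proof}

\begin{example}
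The continuous-time specification in \cite[\S VII.A]{BDT} is $\re z<-0.3$, $|z|<2$, $|\arg(-z)|<\pi/5.7$. Its sharpest corners are the right angles where the cone meets the circle. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the worst-case loss has order $\sqrt n$ in the margin, and order $n$ in excitation energy. The inner approximation by two disks used there has $\nu\approx0.23$. For that region \cite[Cor.~2]{BDT} determines $\rc$ exactly, and yet $\rs/\rc$ is unbounded as $n$ grows.
\end{example}

\begin{remark}
In Lemma~\ref{lem:real} the central input matrix is zero, but this is not essential. Since $\bQ\succ0$ and $\bA\succ0$, the ellipsoid of radius $r>0$ for nearby data lies between those of radii $(1\pm\varepsilon)r$. The gap therefore persists on an open set of data, which includes controllable central plants.
\end{remark}

\subsection{Exactness holds only for disks}

For a disk with its usual description, $\rc=\rs$ for all data, by \cite[Thm.~2]{BDT} and the bounded real lemma, see also \cite{PD}. No other bounded region has this property.

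\begin{theorem}\label{thm:disk}
If a bounded LMI region is not a disk, then for all $n\ge8$ and $m\ge1$ some data satisfying Assumption~\ref{ass:rank} have $\rc<\rs$.
\end{theorem}
\begin{proof}
We first construct a function $g$ that peaks at four boundary points. Since $\cS$ is not a disk, there are $w_1,\dots,w_4\in\partial\cS\setminus V$ on no common circle or line. Let $\mathsf n_j$ be the outer unit normals there, and $U_j$ disjoint compact neighbourhoods of the $w_j$ in $\compl\setminus\cS$. For small $\rho>0$, put
\[
p_j:=w_j-\rho\mathsf n_j,\qquad f_j:=\frac{\rho\mathsf n_j}{z-p_j},\qquad g:=\sum_{j=1}^4a_j\ii^jf_j,\qquad a\in[\tfrac12,2]^4 .
\]
The disk of radius $2\rho$ tangent at $w_j$ lies in $\cS$. Hence, outside $\cS$, we have $|f_j|\le1=f_j(w_j)$, and $|f_j|$ is close to $1$ only where $f_j$ is close to $1$. Also $f_j\to0$ uniformly outside $\cS\cup U_j$ as $\rho\to0$.

So $\mu_j(a):=\max_{U_j}|g|$ is continuous in $a$ and equals $a_j+o(1)$ uniformly. Brouwer's theorem, applied to $a\mapsto\one+a-\mu(a)$, gives an $a$ with $\mu(a)=\one$. Then $\|g\|_\cS=1$, attained at points $z_j\in U_j$, which lie on $\partial\cS$ by the maximum principle. As $\rho\to0$ we have $z_j\to w_j$ and $g_j:=g(z_j)\to\ii^j$. Fix $\rho$ so small that the $g_j$ are distinct and the cross-ratio of the $z_j$ is not real. Realize $g$ with $\hat A=\diag(p_j)$ and $h=\one$.

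By Lemma~\ref{lem:real}, it suffices to show $\hat r<1$. Otherwise, a limit of normalized certificates gives $P\succeq0$, $P\ne0$, such that
\[
\He\big(\bar{\mathsf n}\,(z_jI-\hat A_{1/g_j})P\big)\succeq0\qquad(j=1,\dots,4),
\]
where $\mathsf n$ is an outer normal at $z_j$. The row $x_j^*:=h^\top(z_jI-\hat A)^{-1}$ annihilates $z_jI-\hat A_{1/g_j}$. So the displayed semidefinite form vanishes at $x_j$, and $x_j$ lies in its kernel. This means $(z_jI-\hat A_{1/g_j})Px_j=0$, so $Px_j=\lambda_j(z_jI-\hat A)^{-1}l$ for some $\lambda_j\in\compl$. By the resolvent identity, for $j\ne k$,
\[
x_k^*Px_j=\lambda_jd_{jk},\qquad d_{jk}=d_{kj}:=\frac{g_k-g_j}{z_j-z_k}\ne0 .
\]
Since $P$ is Hermitian, $\lambda_jd_{jk}=\bar\lambda_k\bar d_{jk}$. Thus all $|\lambda_j|$ are equal. They are nonzero because the $x_j^*$ form an invertible Cauchy matrix and $P\ne0$. Then $d_{jk}/\bar d_{jk}=\bar\lambda_k/\lambda_j$, so $d_{13}d_{24}/(d_{14}d_{23})$ is real. This number is the cross-ratio of the $g_j$ divided by that of the $z_j$. The first is real because $|g_j|=1$, and the second is not, a contradiction.
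\end{proof}

\section{Converse conditions in alternative settings}
\label{sec:alt}

\subsection{Real uncertainty}

Theorem~\ref{thm:upper} would be false if $\rd$ were defined with $\cC_\real$, already for the unit disk and $n=2$. This is the familiar gap between real and complex stability radii \cite{HP}. For $0<a<1$, the roots of $z^2-2a\delta z+a^2$ have modulus $a$ for all real $|\delta|\le1$, but reach the unit circle for a complex $\delta$ of modulus $(1-a^2)/(2a)$. A converse does hold if the competing controller keeps some distance from the boundary, and it is then dimension-free.

\begin{corollary}
Let $\cS$ be a bounded LMI region, $z_0\in\cS$ real, $\kappa\in(0,\frac12]$, and $n_\kappa:=\min\{n,\log(2/\kappa)\}$. Under Assumption~\ref{ass:rank}, suppose that some controller makes the closed loop $\cS_\kappa$-stable on $\cC_{\mathbb F}(r)$, with $r>0$. Then
\[
\rl\ge c\,n_\kappa^{-\nu}\,r\quad\text{if }\mathbb F=\compl,\qquad
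\rl\ge c\,\kappa\,n_\kappa^{-\nu}\,r\quad\text{if }\mathbb F=\real,
\]
where $c>0$ depends only on $(\alpha,\beta)$ and $z_0$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:dual} and Proposition~\ref{prop:calc} give $1\lesssim r'n_\kappa^\nu\|G\|_{\cS_{\kappa/2}}$ for every $r'>\rl$. Fact~\ref{fact:radius} settles $\mathbb F=\compl$. For $\mathbb F=\real$ we show $r\|G\|_{\cS_{\kappa/2}}\lesssim1/\kappa$, using the slit plane of the gain margin problem \cite{KT}.

For real unit vectors $u,u'$, put $f:=r\,u^\top Gu'$. Outside $\cS_\kappa$, $f$ takes no real value $\lambda$ with $|\lambda|\ge1$, because $\Upsilon=(r/\lambda)u'u^\top$ would give a closed-loop eigenvalue there. So $f_1:=\sqrt{(1+f)/(1-f)}$ is analytic there, with $\re f_1>0$ and $f_1(\infty)=1$.

Let $\cS\subseteq\{|z|<\rho\}$. Harnack's inequality gives $\re f_1\ge\frac13$ for $|z|\ge2\rho$. For any other $z\notin\cS_{\kappa/2}$, apply it in the disk of radius $4\rho$ that touches $\overline{\cS_\kappa}$ from outside at the point nearest to $z$ and has $z$ on that radius. This gives $\re f_1(z)\gtrsim\dist(z,\cS_\kappa)\gtrsim\kappa$. Since $f=1-2/(f_1^2+1)$ and $|f_1^2+1|\ge\re f_1$, we get $|f|\lesssim1/\kappa$. As $u,u'$ are arbitrary, the same bound holds for the norms of the real and imaginary parts of $rG$.
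\end{proof}

\subsection{Damping cones}

\begin{corollary}
Let $\cS=\{|\arg(-z)|<\theta\}$ with $\theta\in(0,\pi/2)$, described by $\alpha=0$ and $\beta=\smat{\sin\theta&\cos\theta\\-\cos\theta&\sin\theta}$. Under Assumption~\ref{ass:rank}, $\rd\le C_\theta\,n^{1-2\theta/\pi}\,\rl$, and this order is attained.
\end{corollary}
\begin{proof}
Attainment is Theorem~\ref{thm:lower}. For the bound, cut the cone with further halfplanes to get a symmetric bounded polygon $\mathcal P$ that agrees with $\cS$ near $0$ and has all angles at least $2\theta$. Describe $\mathcal P$ by block-diagonal matrices whose first blocks are $(\alpha,\beta)$.

Let a controller work for $\cS$ on $\cC_\compl(r)$. By compactness, the closed-loop eigenvalues lie in $\rho\mathcal P$ for some $\rho>0$. Dividing $\Zc$, $\bQ^{1/2}$, $A_K$ and $B_K$ by $\rho$ brings them into $\mathcal P$. By Theorem~\ref{thm:upper}, the LMI for $\mathcal P$ and the rescaled data has a solution $(P,Y)$ at every radius below $r/(C_\theta n^{1-2\theta/\pi})$. Its first block shows that $(\rho P,\rho Y)$ solves \eqref{eq:lmi} at that radius for the cone and the original data.
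\end{proof}

\section*{Appendix: proof of Proposition~\ref{prop:calc}}

Fix a test matrix $T$ of order $N$. We show in turn that one dyadic scale at a vertex contributes $O(1)$, that $M$ scales together contribute $O(M^\nu)$, and that only $O(N)$ scales matter. Let $\varrho(z):=\dist(z,V)$.

\begin{lemma}[One scale]\label{lem:local}
Let $F\in\cR$ be strictly proper. Then $\|F[T]\|\lesssim1$ if one of the following holds for all $z\notin\cS$:
\begin{itemize}
\item[(i)] $\|F(z)\|\le\varrho(z)$;
\item[(ii)] $\|F(z)\|\le m_k(y)\dist(z,V\setminus\{v\})$, for some fixed $v\in V$ and $k\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By partial fractions, \eqref{eq:pole} and its derivatives in $p$,
\[
F[T]=\frac1{2\pi\ii}\oint_{\partial\cS}F(z)\otimes bR(z)\,dz .
\]
Let $\gamma:[\sigma_-,\sigma_+]\to\partial\cS$ be one of the arcs of Lemma~\ref{lem:arcs}, oriented counterclockwise. It extends conformally to a neighbourhood of the closed interval. Take a Whitney cover of $(\sigma_-,\sigma_+)$: intervals $|\sigma-\sigma_j|<\ell_j/2$ with bounded overlap, where $\ell_j=\varepsilon\dist(\sigma_j,\{\sigma_\pm\})$. Take a subordinate smooth partition of unity whose $i$th derivatives are $O(\ell_j^{-i})$ for $i\le2$.

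Put $\gamma_j(\xi):=\gamma(\sigma_j+\ell_j\xi)$ for $|\xi|\le1$. Since all interior angles lie in $(0,\pi]$, we can fix $\varepsilon$ so small that the following hold for all $j$. The map $\gamma_j$ sends the lower half-disk outside $\cS$. It sends the upper half-disk into $\cS$, with $\dist(\gamma_j(\xi),\partial\cS)\gtrsim\ell_j\im\xi$. On its image $\varrho\asymp\ell_j$, and $\varrho/2$ exceeds the diameter of the image.

Let $F_j:=F\circ\gamma_j$, $R_j:=\ell_jR\circ\gamma_j$, and let $\mu_j$ be the supremum of $\|F_j\|$ on the closed lower half-disk. Up to the bounded factor $I\otimes b$, the $j$th piece of the integral is
\begin{equation}\label{eq:split}
\int a\,F_j\otimes R_j\,dx=\int a\,F_j\otimes\He R_j\,dx-\int a\,F_j\otimes R_j^*\,dx ,
\end{equation}
where the scalar function $a$ is supported in $(-\frac12,\frac12)$ and has $C^2$ norm $\lesssim1$. By \eqref{eq:R}, on the upper half-disk $\He R_j$ is positive and harmonic, and $\|R_j(\xi)\|\lesssim1/\im\xi$.

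The Poisson kernel of the half-disk at $\ii/2$ is bounded below on $[-\frac12,\frac12]$. Hence $\|\int_{-1/2}^{1/2}\He R_j\,dx\|\lesssim\|R_j(\ii/2)\|\lesssim1$. By the Cauchy--Schwarz inequality with the weight $I\otimes\He R_j$, the first term on the right of \eqref{eq:split} is $O(\mu_j)$.

For the second term, $\Psi(\xi):=F_j(\xi)\otimes R_j(\bar\xi)^*$ is analytic on the closed lower half-disk, with $\|\Psi(\xi)\|\lesssim\mu_j/|\im\xi|$. Extend $a$ by $\tilde a(x+\ii t):=(a(x)+\ii ta'(x))a_0(t)$, where $a_0$ is smooth, equals $1$ near $0$ and is supported in $(-\frac12,\frac12)$. Then $|\bar\partial\tilde a|\lesssim|t|$. By Green's formula,
\[
\Big\|\int a\Psi\,dx\Big\|\le2\iint_{t<0}\|\Psi\|\,|\bar\partial\tilde a|\,dx\,dt\lesssim\mu_j .
\]

Summing over all pieces and arcs,
\[
\|F[T]\|\lesssim\int_{\partial\cS}\sup\big\{\|F(z)\|:z\notin\cS,\ |z-\zeta|\le\varrho(\zeta)/2\big\}\,\frac{|d\zeta|}{\varrho(\zeta)} .
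\]
In the supremum, $z$ and $\zeta$ have comparable distances to each vertex. So the integrand is bounded in case (i), and in case (ii) away from $v$. Near $v$, case (ii) contributes at most a constant times $\int_0^\infty m_k(t)\,dt/t=2$.
\end{proof}

Fix $v\in V$. By \eqref{eq:R} and \eqref{eq:pole},
\begin{equation}\label{eq:phiT}
\varphi_k[T]=-e_vt_k\,bR(v+e_vt_k),\qquad \|\varphi_k[T]\|\lesssim1 .
\end{equation}
For fixed $T$, $R$ is bounded near $v$, so $\varphi_k[T]\to0$ geometrically. This makes all series below converge.

\begin{lemma}[Finitely many scales]\label{lem:finite}
For every finite nonempty set $\cK$ of indices and every unit vector $u$, $\sum_{k\in\cK}|\psi_k[T]u|^2\lesssim|\cK|^\nu$. The same holds for $\psi_k[T]^*$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to a sector.} We omit factors $\otimes I_N$. Let $\beta_0:=-e_v\beta^\top$, so that $L(v+e_vy)=L(v)+\He(y\beta_0)$. Let $\Pi$ be the orthogonal projection onto the range of $L(v)$, and put $\beta_1:=(I-\Pi)\beta_0(I-\Pi)+\Pi$.

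Each direction $y=e^{\ii\sigma}$ with $|\sigma|<\omega_v/2$ points into $\cS$. Compressing $L$ to $\ker L(v)$ gives $\He(e^{\ii\sigma}\beta_1)\succ0$ for these $\sigma$. Diagonalize the Hermitian and skew-Hermitian parts of $\beta_1$ by one congruence to obtain
\[
\beta_1=D^*e^{\ii\vartheta J}D,\qquad \vartheta:=(\pi-\omega_v)/2,
\]
with $D$ invertible and $J$ real diagonal, $\|J\|\le1$.

For $0<t\le t_0$ and $i=0,1$, let $M_i:=\Omega-vb+t\beta_i$. Both satisfy $\He M_i\succeq c(\Pi+tI)$ with $c\gtrsim1$. For $M_1$ this follows from $\He\beta_1\succ0$. For $M_0$ it follows by writing $L(v+e_vt)$ as a convex combination of $L(v)$ and $L(v+2e_vt_0)\succ0$. Testing this inequality at $M_i^{-1}u$ and at $M_i^{-*}u$ gives
\[
\|M_i^{-1}\|\lesssim t^{-1},\qquad \|\Pi M_i^{-1}\|+\|M_i^{-1}\Pi\|\lesssim t^{-1/2}.
\]
Since $(I-\Pi)(\beta_0-\beta_1)(I-\Pi)=0$, we get $M_0^{-1}-M_1^{-1}=-tM_0^{-1}(\beta_0-\beta_1)M_1^{-1}=O(t^{-1/2})$. Define
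\[
\Gamma:=D^{-*}(\Omega-vb)D^{-1},\qquad E_k(\zeta):=t_k\big(\Gamma+t_ke^{\zeta J}\big)^{-1},\qquad|\im\zeta|<\pi/2 .
\]
Then $\He\Gamma\succ0$, $\He E_k(\zeta)\succ0$ and $\|E_k(\ii\vartheta)\|\le1/\cos\vartheta$. By \eqref{eq:phiT},
\[
\psi_k[T]=-e_vbD^{-1}\big(E_k(\ii\vartheta)-E_{k+1}(\ii\vartheta)\big)D^{-*}+O(t_k^{1/2}),
\]
and the errors are square-summable. Put $M:=|\cK|^{1/2}$. It suffices to prove $|f(\ii\vartheta)|\lesssim M^\nu$ for
\[
f(\zeta):=\sum_{k\in\cK}u_k^*\big(E_k(\zeta)-E_{k+1}(\zeta)\big)u,\qquad |u|=1,\quad\sum_k|u_k|^2=1 .
\]

\emph{Step 2: interpolation in the angle.} For real $x$, let $\Gamma_x:=e^{-xJ/2}\Gamma e^{-xJ/2}$. With $\psi_k$ read as a function of $y$,
\[
E_k(x)-E_{k+1}(x)=e^{-xJ/2}\psi_k(-\Gamma_x)e^{-xJ/2}.
\]
Von Neumann's inequality \cite{Pau}, after a Cayley transform, states that a rational matrix function evaluated at a matrix with $\He\Gamma_x\succeq0$ has norm at most its supremum on the right halfplane. Apply it to the column $(\psi_k(-\,\cdot))_{k\in\cK}$, which is bounded there by \eqref{eq:psi}. This gives $|f(x)|\lesssim e^{|x|}$.

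Next, polarize with the vectors $w_{kl}:=M^{-1/2}u+\ii^lM^{1/2}u_k$, $l=0,\dots,3$, which satisfy $\sum_k|w_{kl}|^2\le4M$. Then $f$ is a combination, with coefficients of modulus $\frac14$, of the eight functions
\[
\sum_kw_{kl}^*E_k(\zeta)w_{kl},\qquad \sum_kw_{kl}^*E_{k+1}(\zeta)w_{kl}.
\]
Call them $f_1,\dots,f_8$. Each is zero or has positive real part on the strip, and $|f_j(\ii\vartheta)|\lesssim M$. So $h:=\sum_j\re\sqrt{f_j}$ is harmonic, with $|f|^{1/2}\le h$ and $h(\ii\vartheta)\lesssim\sqrt M$. From $\log t\le t$ we get $\log|f|\le\log M+2h/\sqrt M$. Therefore the subharmonic function
\[
\log\big|e^{-\zeta^2}f(\zeta)\big|-2h(\zeta)/\sqrt M
\]
is at most $\log M+\pi^2/4$ on $0\le\im\zeta<\pi/2$, and at most a constant on the real axis. By the three-lines theorem, its value at $\ii\vartheta$ is at most $(2\vartheta/\pi)\log M+O(1)$. Since $2\vartheta/\pi\le\nu$, we obtain $|f(\ii\vartheta)|\lesssim M^\nu$.

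For the adjoints, replace $(\Gamma,J)$ by $(\Gamma^*,-J)$.
\end{proof}

Define coefficients $c_j$ and functions $\Theta_k$ by
\[
c(\xi)=\sum_{j=0}^4c_j\xi^j:=\prod_{l=\pm1,\pm2}\frac{\xi-2^l}{1-2^l},\qquad \Theta_k:=\sum_{j=0}^4c_j\varphi_{k+j}.
\]
Since $c(1)=1$, $\Theta_k$ equals $1$ at $y=0$. Since $c(2^l)=0$ for $l=\pm1,\pm2$, the sum $\sum_jc_j\psi_{k+j}$ vanishes to third order at $y=0$ and $y=\infty$. These are the only zeros of $\psi_k$, and they are simple. Hence
\begin{equation}\label{eq:filter}
\Theta_k-\Theta_{k+1}=\sum_{j=0}^4c_j\psi_{k+j}=\psi_k^3\eta_k ,
\end{equation}
where $\eta_k$ is a linear combination of $1,\varphi_k,\dots,\varphi_{k+5}$. Its coefficients do not depend on $k$, by scale invariance. In particular, $\|\eta_k\|_\cS\lesssim1$ and $\|\eta_k[T]\|\lesssim1$.

\begin{lemma}[All scales]\label{lem:all}
For every unit vector $u$, $\sum_{k\ge0}|\psi_k[T]u|^2\lesssim N^\nu$. The same holds for $\psi_k[T]^*$.
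\end{lemma}
\begin{proof}
Let $x_k:=\psi_k[T]u$ for $k\ge0$ and $x_k:=0$ for $k<0$. The polynomial $c$ has no zero on the unit circle. By Parseval's identity and \eqref{eq:filter},
\[
\sum_k|x_k|^2\lesssim\sum_{k\in\mathbb Z}\Big|\sum_jc_jx_{k+j}\Big|^2\lesssim1+\sum_{k\ge0}\big\|\psi_k[T]^2\big\|^2|x_k|^2 .
\]
Let $\cK:=\{k:\|\psi_k[T]^2\|>\varepsilon\}$. For a small constant $\varepsilon>0$, the terms with $k\notin\cK$ are absorbed by the left side, so $\sum_k|x_k|^2\lesssim1+\sum_{k\in\cK}|x_k|^2$. The same argument applies to the adjoints. By Lemma~\ref{lem:finite}, it remains to show $|\cK|\lesssim N$.

Since $y\varphi_k=t_k(\varphi_k-1)$, we have
\[
\psi_j\psi_k=-t_j^{-1}\varphi_j\varphi_{j+1}\big(t_k(\varphi_k-1)-t_{k+1}(\varphi_{k+1}-1)\big).
\]
Using this for $j\le k$ together with \eqref{eq:phiT}, we get $\|\psi_j[T]\psi_k[T]\|\lesssim2^{-|j-k|}$. For $k\in\cK$, choose unit vectors $u_k,w_k$ with $|w_k^*\psi_k[T]^2u_k|>\varepsilon$. The matrix
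\[
\big(w_j^*\psi_j[T]\,\psi_k[T]u_k\big)_{j,k\in\cK}
\]
factors through $\compl^{sN}$, so its rank is at most $sN$. Restricted to one residue class modulo a large constant, it is strictly diagonally dominant, hence invertible. So each class contains at most $sN$ elements of $\cK$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calc}]
(a) Normalize $\|F\|_\cS=1$. Let $q_v$, $v\in V$, be the Lagrange polynomials in the variable $1/z$ for the nodes in $V$. Then $\sum_vq_v=1$, $\|q_v[T]\|\lesssim1$, and $|q_v(z)|\lesssim\min\{1,\dist(z,V\setminus\{v\})\}$ outside $\cS$. It suffices to bound $(q_vF)[T]$ for each $v$. By \eqref{eq:filter}, for every $M\ge1$,
\begin{equation}\label{eq:decomp}
q_vF=q_vF(1-\Theta_0)+\sum_{k<M}\psi_k\,F_k\,\psi_k+q_vF\Theta_M,\qquad F_k:=q_vF\psi_k\eta_k .
\end{equation}
Evaluate at $T$. The first term is $O(1)$ by Lemma~\ref{lem:local}(i). Also $\|F_k[T]\|\lesssim1$, by \eqref{eq:psi} and Lemma~\ref{lem:local}(ii). Between unit vectors $w$ and $u$, the sum is therefore at most a constant times
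\begin{equation}\label{eq:CS}
\Big(\sum_{k<M}\big|(I\otimes\psi_k[T]^*)w\big|^2\Big)^{1/2}\Big(\sum_{k<M}\big|(I\otimes\psi_k[T])u\big|^2\Big)^{1/2}.
\end{equation}
This is $O(N^\nu)$ by Lemma~\ref{lem:all}, applied to each block of $u$ and $w$. The last term of \eqref{eq:decomp}, evaluated at $T$, tends to zero as $M\to\infty$.

(b) Normalize $\|F\|_{\cS_\kappa}=1$ and take $M:=\lceil\log_2(2/\kappa)\rceil$, so that $t_M\asymp\kappa$. Now \eqref{eq:CS} is $O(M^\nu)$ by Lemma~\ref{lem:finite}. Split the last term of \eqref{eq:decomp} as
\[
q_vF(v)\Theta_M+q_v\big(F-F(v)\big)\Theta_M .
\]
The first part is $O(1)$ at $T$ by \eqref{eq:phiT}. Since $\dist(v,\cS_\kappa)\gtrsim\kappa$, the Schwarz lemma gives $\|F(z)-F(v)\|\lesssim\min\{1,|y|/t_M\}$ outside $\cS$. Together with \eqref{eq:psi}, this yields $\|(F-F(v))\Theta_M\|\lesssim m_M$ there. So the second part is $O(1)$ at $T$ by Lemma~\ref{lem:local}(ii).
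\end{proof}

\end{document}
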